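# Lifted Cycle Inequalities, Lift-and-Project Hierarchies, and the Integrality Ratio of the Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the lifted cycle inequalities and the lift-and-project hierarchies can strengthen the subtour (Held–Karp) relaxation of the metric asymmetric traveling salesman (ATS) problem.

(i) The worst-case integrality ratio of this relaxation, known to be at least 2, is left exactly unchanged by $o(n)$ levels of the Sherali–Adams hierarchy or $o(\sqrt n)$ levels of the Lasserre hierarchy. The same holds for the symmetric problem, whose ratio is at least 4/3.

(ii) The asymmetric ratio is also unchanged if all sequentially lifted cycle inequalities are added and $n^{1/6}$ Lasserre levels are applied to the enlarged system.

(iii) On other instances, one member of a new family of lifted cycle facets raises the bound by a factor tending to 3/2. In the sense of Goemans' measure of strength, this factor is best possible among all Chvátal–Gomory cuts of the subtour polytope.

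## 1 Introduction

There are two standard ways to strengthen the subtour relaxation of the ATS problem. One is to add facet defining inequalities. The lifted cycle inequalities of Grötschel and Padberg [9] were investigated by Balas and Fischetti [2], who argued that they are the most important asymmetric family known. The other is to apply a hierarchy such as that of Sherali and Adams [14] or Lasserre [12]. In both cases the basic question is how much the bound improves.

Let $\rho$ be the supremum, over all instances satisfying the triangle inequality, of the optimal tour length divided by the subtour bound. Charikar, Goemans and Karloff [3] proved that $\rho\ge2$, and Svensson, Tarnawski and Végh [16] proved that $\rho$ is finite.

Much less is known about strengthened relaxations. Watson [17] showed that a ratio of 3/2 survives one round of lift-and-project, for a version of the standard relaxation. Cheriyan, Gao, Georgiou and Singla [4] obtained the lower bound $1+(1-\varepsilon)/(2t+3)$ at Sherali–Adams level $t$, which tends to 1 as $t$ grows. For the symmetric problem, Cheung [5] showed that 4/3 survives $o(n)$ rounds of the Lovász–Schrijver procedure. Lower bounds of a different kind, on the size of arbitrary formulations that approximate the symmetric problem within some constant factor, appear in [18].

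We obtain three results.

- (i) At the levels stated in the abstract, the hierarchies have integrality ratio exactly $\rho$, whatever its value may be. The analogous statement holds for the symmetric problem.
- (ii) The asymmetric ratio is still $\rho$ at Lasserre level $n^{1/6}$ when the starting system contains every lifted cycle inequality.
- (iii) Lifted cycle inequalities can nevertheless be as strong as any rank 1 inequality. The largest possible strength of a rank 1 inequality is 3/2 in the limit, and a new family of lifted cycle inequalities attains it.

Let $G=(V,A)$ be the complete digraph on $n\ge3$ nodes. We identify arc sets with their incidence vectors and write $x(F)=\sum_{e\in F}x_e$. The *subtour system* is

$$x\ge0,\qquad x(\delta^+(v))=x(\delta^-(v))=1\quad(v\in V),\qquad x(\delta^+(U))\ge1\quad(\emptyset\ne U\subsetneq V),$$

and its solutions form the *subtour polytope*. A *cycle cover* is a 0-1 solution of the degree equations. A *metric* is a vector $c\ge0$ with $c_{il}\le c_{ij}+c_{jl}$ for distinct $i,j,l$. We write $\mathrm{HK}(c)$ and $\mathrm{OPT}(c)$ for the minimum of $cx$ over the subtour polytope and over the tours, respectively.

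Let $C$ be a directed cycle with $3\le|C|\le n-1$. A *chord* is an arc outside $C$ with both ends on $C$. A *path system* is a union of node disjoint directed paths. A *lifted cycle inequality* $\alpha x\le|C|-1$ has coefficient 1 on $C$ and coefficient 0 on arcs with an end off $C$. The chords are processed in some order, and chord $e$ receives

$$\alpha_e=|C|-1-\max\alpha(Y\setminus\{e\}).$$

The maximum is over the path systems $Y$ made of $e$, arcs of $C$ and earlier chords. The inequality is valid for all tours, and it defines a facet of the ATS polytope if $|C|\le n-3$ [2, Theorem 1.1].

For a chord $(a,b)$, let $I(a,b)$ be the node set of the path of $C$ from $b$ to $a$. Let $Q_2$ be the set of chords with coefficient 2.

**Theorem 1.1** (Balas and Fischetti [2, Section 2 and Proposition 3.1]). *Every lifted cycle inequality has the following properties.*

*(a) Its coefficients lie in $\{0,1,2\}$, and $1\le|Q_2|\le|C|-2$.*

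*(b) If two chords $(a,b),(i,j)\in Q_2$ form a path system, then $I(a,b)$ contains both or neither of $i,j$.*

*(c) If $(a,b)\in Q_2$ and $b'$ precedes $b$ on $C$, then $\alpha_{b'l}=0$ for all $l\in I(a,b)\setminus\{b\}$.*

About the hierarchies we need only a standard sufficient condition. Suppose that a random cycle cover $X$ satisfies

$$\mathbb E[\varphi(X)\,s(X)]\ge0\tag{1}$$

for every inequality $s(x)\ge0$ of the starting system and every $\varphi$ in a given class.

- If the class consists of the nonnegative functions of at most $t$ variables, then $\mathbb EX$ lies in level $t$ of the Sherali–Adams hierarchy.
- If it consists of the squares of polynomials of degree at most $t$, then $\mathbb EX$ lies in level $t$ of the Lasserre hierarchy.

In both cases the moments of $X$ supply the lifted solution.

For a metric $c$ on $m$ nodes, let $c^M$ be the metric on $n=mM$ nodes obtained by replacing each node $v$ by a *cluster* $K_v$ of $M$ copies at mutual distance 0. Clearly $\mathrm{OPT}(c^M)=\mathrm{OPT}(c)$. Our main result is the following.

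**Theorem 1.2.** *Let $c$ be a metric on $m\ge3$ nodes and let $\varepsilon>0$. There is $\gamma>0$ such that, for all sufficiently large $M$ and $n=mM$, each of the following relaxations has optimal value at most $(1+\varepsilon)\mathrm{HK}(c)$ for the cost vector $c^M$:*

*(a) Sherali–Adams level $\lfloor\gamma n\rfloor$ of the subtour system;*

*(b) Lasserre level $\lfloor\gamma\sqrt n\rfloor$ of the subtour system;*

*(c) Lasserre level $\lfloor n^{1/6}\rfloor$ of the subtour system together with all lifted cycle inequalities.*

*If $c$ is symmetric, (a) and (b) also hold for the undirected subtour system.*

These relaxations all lie in the subtour polytope, so (i) and (ii) follow by taking the supremum over $c$. The zero distances can be avoided by adding a sufficiently small constant to every arc cost.

Section 2 introduces the new facets, and Section 3 proves the bounds on strength. Section 4 constructs distributions satisfying (1). Section 5 proves parts (a) and (b) of Theorem 1.2, and Section 6 proves part (c).

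## 2 Spiral Inequalities

The families constructed in [2] have as many chords of coefficient 2 as possible. The following family has just one. We write $[\,\cdot\,]$ for the indicator of a condition.

**Theorem 2.1.** *Let $k\ge7$ be odd and $n\ge k+1$. For distinct $i,j\in\{1,\dots,k\}$ put*

$$\alpha_{ij}=[j\ge i+2]+[i=k]+[j=1],$$

*and put $\alpha_{ij}=0$ on all other arcs. Then the* spiral inequality *$\alpha x\le k-1$ is a lifted cycle inequality for the cycle*

$$C=(1,3,\dots,k,2,4,\dots,k-1,1).$$

*In particular, it defines a facet of the ATS polytope if $n\ge k+3$.*

**Proof.** We first check validity for path systems on $\{1,\dots,k\}$. The only coefficient 2 is $\alpha_{k1}$. A path system of value $k$ or more would therefore be a Hamiltonian path that contains $(k,1)$ and has no arc of coefficient 0. Deleting $(k,1)$ leaves two increasing sequences, neither containing two consecutive integers. They must be the odd and the even nodes. This is impossible, since $1$ and $k$ are odd and lie in different sequences.

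By validity, it now suffices to order the chords so that each lies in a path system of value $k-1$ whose other arcs are in $C$ or come earlier. Write $\langle i,j\rangle$ for the sequence $i,i+2,\dots,j$, which is empty if $i>j$. Juxtaposition denotes concatenation. The reflection $(i,j)\mapsto(k+1-j,k+1-i)$ preserves $C$ and $\alpha$, so each row below also covers the reflected chords. The rows are lifted from top to bottom.

| Chord | Path system of value $k-1$ |
|---|---|
| $(k,1)$ | $\langle3,k\rangle\,1$ and $\langle2,k-1\rangle$ |
| $(i,j)$, $j\ge i+3$, $i$ odd, $j$ even | $\langle i+2,k\rangle\langle1,i\rangle\langle j,k-1\rangle$ and $\langle2,j-2\rangle$ |
| $(i,j)$, $j\ge i+4$, both even | $\langle2,i\rangle\langle j,k-1\rangle$ and $\langle i+2,j-2\rangle\langle j+1,k\rangle\langle1,j-1\rangle$ |
| $(i,j)$, $i+4\le j<k$, both odd | $\langle2,j-1\rangle\langle j+2,k\rangle\langle1,i\rangle\,j$ and $\langle i+2,j-2\rangle\langle j+1,k-1\rangle$ |
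| $(k,j)$, $j\ge4$ even | $\langle2,j-2\rangle\langle j+1,k\rangle\langle j,k-1\rangle\langle1,j-1\rangle$ |
| $(k,j)$, $j\ge5$ odd | $\langle2,k-1\rangle\langle1,j-2\rangle\,k\,\langle j,k-2\rangle$ |
| $(k,3)$ | $2\,\langle5,k\rangle\,3\,\langle6,k-1\rangle\,1\ \,4$ |
| $(1,k)$ | $\langle2,k-1\rangle\,1\ \,k\,\langle3,k-2\rangle$ |

The remaining chords $(i,j)$ have $i\ne k$, $j\ne1$, $j\le i+1$ and coefficient 0. Up to reflection, they lie on the following Hamiltonian paths of value $k-1$.

| Parities | Path |
|---|---|
| $i$ even, $j$ odd | $\langle2,i\rangle\langle j,k\rangle\langle1,j-2\rangle\langle i+2,k-1\rangle$ |
| both even | $\langle2,j-2\rangle\langle j+2,i\rangle\,j\,\langle j+3,k\rangle\langle1,j+1\rangle\langle i+2,k-1\rangle$ |
| both odd | $\langle2,j+1\rangle\langle i+2,k\rangle\langle1,j-2\rangle\langle j+2,i\rangle\,j\,\langle j+3,k-1\rangle$ |

This accounts for all chords. □

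The spiral inequality has a circulant form, like the circlet inequalities of Gutekunst and Williamson [10] for the symmetric polytope. For $n=k+1$, define the *ring metric* by letting $c_{ij}$ be the least integer that is at least 2 and congruent to $j-i$ modulo $n$. The triangle inequality is immediate.

**Proposition 2.2.** *For even $n\ge8$, the ring metric has $\mathrm{HK}(c)=2n+2$. Adding the spiral inequality raises the bound to $\mathrm{OPT}(c)=3n$.*

**Proof.** Comparing the definitions gives

$$c_{ij}=j-i+n\bigl([i=k]+[j=1]+[j\ne n]-\alpha_{ij}\bigr).\tag{2}$$

Under the degree equations, $cx=n(n+1-\alpha x)$. Hence the spiral inequality reads $cx\ge3n$. Any Hamiltonian path listed above, closed through node $n$, attains equality.

Every arc costs at least 2, and every arc between the two parity classes costs at least 3. A point of the subtour polytope has total weight at least 2 on the latter arcs, so $\mathrm{HK}(c)\ge2n+2$.

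For the reverse inequality, put weight $1-2/n$ on each arc $(i,i+2)$ and $2/n$ on each arc $(i,i+3)$, with indices modulo $n$. The cost is $2n+2$. Each parity class has outflow 1. Every other proper nonempty set is left by an arc of the first kind. If no arc of the second kind leaves it, then it is invariant under adding 3. It then splits both parity classes and is left by two arcs of the first kind. In either case its outflow is at least 1. □

## 3 Worst-Case Strength

We use the asymmetric version of Goemans' measure of strength [8]; see Chopra and Rinaldi [6] for the underlying graphical polyhedron. Let $\alpha x\le\alpha_0$ be a valid inequality with integer data. Suppose that its *violation* $\nu=\max(\alpha x-\alpha_0)$ over the subtour polytope is positive. Define

$$w_j=\max\{\alpha_{ij}+\alpha_{jl}-\alpha_{il}: i,j,l\text{ distinct}\},\qquad d_{ij}=w_j-\alpha_{ij}.$$

Then $d$ satisfies the triangle inequality. Adding $d_{il}\le d_{ij}+d_{jl}$ and $d_{jl}\le d_{ji}+d_{il}$ shows that $d_{ij}+d_{ji}\ge0$.

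Fix a node $r$, set $d_{rr}=0$, and put $c_{ij}=d_{ri}+d_{ij}-d_{rj}$. This is an integer metric with $c_{rj}=0$ for all $j$. Under the degree equations, $\alpha x\le\alpha_0$ is equivalent to its *metric form*

$$cx\ge c_0:=\sum_jw_j-\alpha_0.$$

The *strength* of the inequality is $c_0/\mathrm{HK}(c)=1+\nu/\mathrm{HK}(c)$.

To interpret this number, consider the *graphical relaxation*, in which the degree equations are replaced by flow conservation. If all inequalities in a family have strength at most $\sigma$, then multiplying any point of the subtour polytope by $\sigma$ satisfies all their metric forms. Adding the whole family to the graphical relaxation therefore gives a bound of at most $\sigma$ times the subtour bound, for every metric.

**Theorem 3.1.** *(a) Every valid inequality with integer data and $0<\nu\le1$ has strength at most 3/2.*

*(b) The spiral inequality with $n=k+1$ is a Chvátal–Gomory cut of strength $3n/(2n+2)$. Thus 3/2 is the supremum of the strengths of all Chvátal–Gomory cuts of the subtour polytope.*

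*(c) Every lifted cycle inequality with $\nu>0$ has strength less than 2.*

**Proof.** (a) It suffices to show that $\mathrm{HK}(c)\ge2$. Every point $x$ of the subtour polytope contains a unit flow $f$ from $i$ to $j$, and $x-f$ is a unit flow from $j$ to $i$. Hence

$$c_{ij}+c_{ji}\le\mathrm{HK}(c)\quad\text{for all }i\ne j.$$

If $\mathrm{HK}(c)<2$, every pair of nodes is joined in at least one direction by an arc of cost 0. Since tournaments have Hamiltonian paths and $c_{rj}=0$, there is a Hamiltonian path of cost 0 starting at $r$. Closing it costs at most $\mathrm{HK}(c)<c_0$. This contradicts validity.

(b) Since the ring metric satisfies the triangle inequality, (2) gives $w_j\le[j=1]+[j=k]+[j\ne n]$. Equality is attained by the triples $(k,1,n)$, $(n,k,1)$, $(1,n,2)$, and $(k,j,n)$ for $1<j<k$. So the metric form is the ring metric divided by $n$, up to node potentials. Proposition 2.2 gives the strength and shows that $\nu=1-2/n<1$.

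(c) Let $h$ be a node off $C$. Some chord has coefficient 0 by Theorem 1.1, so $w_h\ge0$. For $u$ on $C$, the triples $(i,u,h)$ and $(h,u,l)$ show that $w_u\ge1$, and that $w_u\ge2$ if $u$ is an end of a chord in $Q_2$.

Suppose that $(i,u),(u,l)\in Q_2$. Then $l\in I(i,u)$, either because $l=i$ or by Theorem 1.1(b). If $u'$ precedes $u$ on $C$, Theorem 1.1(c) gives $\alpha_{u'l}=0$. Hence $w_u\ge3$.

It follows that $c_0-1$ is at least the number of tails of $Q_2$ plus the number of its heads. Each of these numbers bounds $x(Q_2)$ on the subtour polytope. The subtour constraint on the nodes of $C$ gives $\alpha x\le|C|-1+x(Q_2)$. Therefore $c_0\ge1+2\nu$, and the strength is at most $(1+2\nu)/(1+\nu)<2$. □

We do not know whether the bound in (c) can be lowered to 3/2.

## 4 Cycle Covers That the Hierarchies Do Not Detect

Our distributions put most of their mass on a cycle cover that is not a tour, and the rest on tours that resemble it. Distributions with a single infeasible point were used by Kurpisz, Leppänen and Mastrolilli [11] to obtain a Lasserre lower bound for a scheduling problem. We also use the symmetrization of Minsky and Papert [13], and interpolation at squares as in Špalek [15].

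Fix integers $m,D\ge2$, a number $\theta>0$, and a multiple $a$ of $m$ with $a\ge6/\theta$. A *frame* consists of a cycle cover $z$ and vectors $\Delta_1,\dots,\Delta_J\in\mathbb Z^A$ with disjoint supports, such that

$$z_S:=z+\sum_{\ell\in S}\Delta_\ell\quad\text{is a tour whenever }|S|\equiv1\pmod m.$$

Let $t\ge1$ satisfy $1+at^2\le J$. For $i=0,\dots,t$ put

$$j_i=1+ai^2,\qquad\lambda_i=\prod_{\substack{0\le l\le t\\ l\ne i}}\frac{j_l}{j_l-j_i},\qquad\mu_i=\frac{e^{2\theta}|\lambda_i|}{Dj_i-1}.$$

Let $S_i$ be a uniformly random subset of $\{1,\dots,J\}$ of size $j_i$. The *frame distribution* chooses $z,z_{S_0},\dots,z_{S_t}$ with probabilities proportional to $1,\mu_0,\dots,\mu_t$.

**Lemma 4.1.** *(a) If $c\Delta_\ell=b\ge0$ for all $\ell$, then the frame distribution has expected cost at most $cz+e^{3\theta}b/(D-1)$.*

*(b) Let $s$ be an affine function with $s(z)<0$ and*

$$s(z+\Delta_\ell)-s(z)\ge D\,|s(z)|\quad\text{for all }\ell.\tag{3}$$

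*Let $\varphi$ be either the square of a polynomial of degree at most $t$, or a nonnegative function of at most $(1-e^{-\theta})J$ variables. Then*

$$\sum_{i=0}^t\mu_i\,\mathbb E[\varphi(z_{S_i})\,s(z_{S_i})]\ \ge\ e^{\theta}\,|s(z)|\,\varphi(z).\tag{4}$$

**Proof.** We have $\lambda_0=\prod_{l=1}^t(1+1/(al^2))$, so $1\le\lambda_0\le e^{2/a}$. For $i\ge1$,

$$|\lambda_i|\le\frac{\lambda_0}{ai^2}\prod_{\substack{1\le l\le t\\ l\ne i}}\frac{l^2}{|l^2-i^2|}=\frac{\lambda_0}{ai^2}\cdot\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}\le\frac{2\lambda_0}{ai^2}.$$

Consequently $\sum_i|\lambda_i|\le e^{2/a}(1+4/a)\le e^\theta$. Since $j/(Dj-1)\le1/(D-1)$ for $j\ge1$, we get $\sum_i\mu_ij_i\le e^{3\theta}/(D-1)$. This proves (a).

For (b), condition (3) gives $s(z_S)\ge(D|S|-1)|s(z)|$. It therefore suffices to prove

$$\sum_i|\lambda_i|\,\mathbb E\varphi(z_{S_i})\ge e^{-\theta}\varphi(z).\tag{5}$$

Suppose first that $\varphi$ is a nonnegative function of at most $(1-e^{-\theta})J$ variables. The single vector $\Delta_\ell$ selected by $S_0$ misses these variables with probability at least $e^{-\theta}$. The term $i=0$ alone then proves (5).

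Now let $\varphi=f^2$ with $\deg f\le t$. The value $f(z_S)$ is a multilinear polynomial of degree at most $t$ in the incidence vector of $S$. A monomial of degree $q$ has average $\binom jq/\binom Jq$ over the sets of size $j$. Hence the average of $f(z_S)$ over these sets is a polynomial in $j$ of degree at most $t$, with value $f(z)$ at $j=0$. Lagrange interpolation and the Cauchy–Schwarz inequality give

$$f(z)^2=\Bigl(\sum_i\lambda_i\,\mathbb Ef(z_{S_i})\Bigr)^2\le e^\theta\sum_i|\lambda_i|\,\mathbb E\bigl[f(z_{S_i})^2\bigr],$$

which is (5). □

A valid inequality that is satisfied by $z$ holds at every point of the frame distribution. So to establish (1), it is enough to check (3) for the inequalities that $z$ violates. Our first application involves no copies of nodes.

**Theorem 4.2.** *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. For the ring metric with $n$ even and sufficiently large, Sherali–Adams level $\lfloor\gamma n\rfloor$ and Lasserre level $\lfloor\gamma\sqrt n\rfloor$ of the subtour system have value at most $(2+\varepsilon)n$. A single spiral inequality gives the optimum $3n$.*

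**Proof.** Let $z$ consist of the arcs $(i,i+2)$, so that $cz=2n$. Fix $r\equiv4\pmod 6$ and choose $J=\lfloor n/(r+2)\rfloor$ disjoint windows of $r+2$ consecutive nodes.

Number the nodes of window $\ell$ as $0,\dots,r+1$. Let $\Delta_\ell$ replace the paths $0,2,\dots,r$ and $1,3,\dots,r+1$ by

$$0,3,\dots,r-1,2,5,\dots,r+1\qquad\text{and}\qquad1,4,\dots,r.$$

This exchanges the two exits of the window. An odd number of exchanges gives a tour, so we have a frame with $m=2$.

The new arcs cost 3 each, except for $(r-1,2)$, which costs $n+3-r$. Thus $c\Delta_\ell=n$. The cover $z$ violates only the subtour constraints of the two parity classes, and $r/2$ new arcs leave each class. So (3) holds with $D=r/2$.

Apply Lemma 4.1 with $t=\lfloor\sqrt{(J-1)/a}\rfloor$. Both relaxations have value at most $2n+e^{3\theta}n/(D-1)$, and it remains to take $r$ large. □

## 5 Preservation of the Integrality Ratio

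We now build a frame from an arbitrary point of the subtour polytope.

**Proof of Theorem 1.2(a) and (b).** Let $y$ be a rational optimal point of the subtour polytope for $c$. Choose $\theta$ and $D$ so that $Dy$ is integral and

$$e^{3\theta}D/(D-1)\le1+\varepsilon.$$

Let $H$ be the multigraph with $Dy_{uv}$ copies of each arc $(u,v)$. Every node of $H$ has indegree and outdegree $D$, and at least $D$ arcs leave every proper nonempty node set. Fix an Euler circuit of $H$ and mark one of its $D$ visits to each node. Let $\pi(v)$ be the node of the first marked visit after the marked visit to $v$. Then $\pi$ is a cyclic permutation of the $m$ nodes.

Let $z$ consist of one Hamiltonian cycle in each cluster $K_v$. For any $J\le M/(D+1)$, choose on each of these cycles $J$ node disjoint paths of $D$ arcs. Call them *windows*, and number them in cyclic order.

To define $\Delta_\ell$, delete the arcs of window $\ell$ in every cluster. Represent the $D-1$ unmarked visits to $v$ by the $D-1$ inner nodes of the window in $K_v$. Let the marked visit arrive at the last node of this window and depart from its first node. Then insert the arcs of the Euler circuit between these representatives. The vectors $\Delta_\ell$ have disjoint supports.

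The inserted arcs form $m$ paths that cover all inner nodes of the windows. The path starting in $K_v$ ends at the last node of the window in $K_{\pi(v)}$. Hence following $z_S$ once past all $J$ windows leads from $K_v$ to $K_{\pi^{|S|}(v)}$, and these $m$ laps together cover all nodes. If $|S|\equiv1\pmod m$, they form a tour. So we have a frame, with

$$c^Mz=0,\qquad c^M\Delta_\ell=D\,\mathrm{HK}(c).$$

The cover $z$ violates $s(x)=x(\delta^+(U))-1\ge0$ only if $U$ is a union of clusters. In that case $s(z)=-1$, and each $\Delta_\ell$ inserts at least $D$ arcs leaving $U$ and deletes none. Thus (3) holds.

Take $J=\lfloor M/(D+1)\rfloor$ and $t=\lfloor\sqrt{(J-1)/a}\rfloor$. Lemma 4.1 gives (1) at levels $\Omega(n)$ and $\Omega(\sqrt n)$, respectively, with expected cost at most $(1+\varepsilon)\mathrm{HK}(c)$.

If $c$ is symmetric, obtain $y$ by dividing each edge value of an optimal undirected solution equally between the two directions. At the end, forget the directions. This substitutes $x_{ij}+x_{ji}$ for each edge variable. It preserves the degree of a polynomial and at most doubles the number of variables of a function. It also turns the slack of an undirected subtour constraint into twice the directed slack. Hence (1) carries over. □

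## 6 Adding All Lifted Cycle Inequalities

No explicit description of all lifted cycle inequalities is available, but the bound on $|Q_2|$ is enough for our purpose. Let $U$ be the node set of $C$. Put $g_{ij}=1-\alpha_{ij}$ for $i\in U$, and $g_{ij}=0$ otherwise. Under the degree equations, $|C|-1-\alpha x=gx-1$. By Theorem 1.1(a),

$$g\in\{-1,0,1\}^A,\ \text{ and at most $n$ entries of $g$ are negative.}\tag{6}$$

The subtour constraints also have this form. Theorem 1.2(c) is therefore a special case of the next result.

**Theorem 6.1.** *Let $c$ and $\varepsilon$ be as in Theorem 1.2. For all sufficiently large $M$ there is a random cycle cover $X$ with $\mathbb E[c^MX]\le(1+\varepsilon)\mathrm{HK}(c)$ such that*

$$\mathbb E\bigl[f(X)^2(gX-1)\bigr]\ge0$$

*for every polynomial $f$ of degree at most $n^{1/6}$ and every inequality $gx\ge1$ that is valid for all tours and satisfies (6).*

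**Proof.** Use the frame of Section 5 with $t=\lfloor n^{1/6}\rfloor$ and $J=1+at^2=O(M^{1/3})$. Relabel it by an independent, uniformly random permutation within each cluster, and draw $X$ from the distribution of the relabeled frame. The expected cost is unchanged. The cover $z$ is now uniform on the set $\Omega$ of covers consisting of one Hamiltonian cycle per cluster.

Fix $g$ and $f$, and put $s(x)=gx-1$. Call an arc *positive*, *negative* or *zero* according to its entry in $g$, and *internal* if its ends lie in one cluster. Set

$$\beta=M^{-2/5},\qquad\eta=M^{-7/20}.$$

All asymptotic estimates below are uniform in $g$ and $f$.

*Case 1: some cluster has at least $\beta M^2$ positive internal arcs.*

Tours contribute nonnegative terms, so it suffices to prove that $\mathbb E[f(z)^2s(z)]\ge0$.

Generate the cycle in that cluster from a random ordering $v_1,\dots,v_M$. For $i\le\beta M/8$, the nodes $v_1,\dots,v_{2i-2}$ meet at most $\beta M^2/2$ internal arcs. Conditional on these nodes, the arc $(v_{2i-1},v_{2i})$ is therefore positive with probability at least $\beta/2$. Let $q=\lceil M^{1/5}/100\rceil$. Since $\beta^2M=M^{1/5}$, the Chernoff bound shows that $z$ has at least $2q$ positive arcs, except with probability $\exp(-\Omega(M^{1/5}))$.

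Any $q$ specified arcs all belong to $z$ with probability at most $(M-q)^{-q}$. By (6), the probability that $z$ has $q$ or more negative arcs is at most

$$\binom nq(M-q)^{-q}\le(2em/q)^q.$$

Thus $s(z)\ge1$ outside an event of probability $\xi=\exp(-\Omega(M^{1/5}))$.

The polynomials of degree at most $t$ induce a space of functions on $\Omega$ of dimension at most $n^{2t}$. This space is invariant under the relabelings, which act transitively on $\Omega$. The sum of squares of an orthonormal basis is therefore constant on $\Omega$ and equal to the dimension. By the Cauchy–Schwarz inequality, $\max_\Omega f^2\le n^{2t}\,\mathbb E[f(z)^2]$. Since $s(z)\ge-n-1$ always holds,

$$\mathbb E[f(z)^2s(z)]\ge\bigl(1-(n+2)\,n^{2t}\xi\bigr)\,\mathbb E[f(z)^2].$$

This is nonnegative for large $M$, because $t\log n=o(M^{1/5})$.

*Case 2: every cluster has fewer than $\beta M^2$ positive internal arcs.*

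By (6), there are $O(\beta M^2)$ nonzero internal arcs. Let $Z$ be the set of nodes that meet more than $M/10$ of them. Then $|Z|=O(\beta M)$.

Call an arc $(u,v)$ of the original $m$-node digraph *free* if at least $\eta M^2$ arcs from $K_u$ to $K_v$ are nonpositive. If the free arcs form a strongly connected spanning digraph, set $p=0$. Otherwise let $p\le m$ be the largest size of an antichain among the strong components of the free digraph, ordered by reachability. We proceed in three steps.

*Step 1. There is a closed walk $W$ of length at most $m^2$ that visits all $m$ nodes and uses at most $p$ nonfree arcs. The multigraph $H$ has at least $Dp$ nonfree arcs.*

Both statements are clear if $p=0$. Otherwise Dilworth's theorem covers the strong components by $p$ chains. Visit the nodes of each chain in order along shortest free paths, and join the chains cyclically to obtain $W$.

For the second statement, fix an antichain of $p$ components. The Euler circuit of $H$ leaves each of them at least $D$ times. After each such departure it uses a nonfree arc by the time it next enters a member of the antichain. Indeed, a free walk can neither reach another member nor return to the component it has left.

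*Step 2. If $z\in\Omega$ and $s(z)<0$, then $|s(z)|\le p$ and $z$ has $O(\beta M)$ nonzero arcs.*

Let $Y_0$ be the set of arcs of $z$ that meet $Z$. We claim that

$$g(Y)+p\ge1\quad\text{whenever }Y_0\subseteq Y\subseteq z\text{ and }|Y|=O(\beta M).\tag{7}$$

By validity, it suffices to extend $Y$ to a tour using at most $p$ further positive arcs. Note that $Y$ is a system of paths that covers $Z$, and that these paths have their ends outside $Z$.

For each arc of $W$ choose an arc between the corresponding clusters, nonpositive whenever the arc of $W$ is free. The chosen arcs can be taken node disjoint from each other and from $Y$, since the nodes to be avoided meet only $O(\beta M^2)=o(\eta M^2)$ arcs. Each visit of $W$ to a cluster now has an entry node and an exit node, both outside $Z$.

For all visits to a cluster but one, join the entry to the exit by two zero arcs through an unused node of the cluster. This is possible because each node outside $Z$ meets at most $M/10$ nonzero internal arcs.

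For the last visit, contract each path of $Y$ in the cluster to a node having the incoming arcs of its first node and the outgoing arcs of its last node. Merge the entry and the exit into a node having the outgoing arcs of the entry and the incoming arcs of the exit. On these nodes and the unused nodes of the cluster, the zero arcs form a digraph of order at most $M$. All its indegrees and outdegrees are at least $(0.9-o(1))M$.

By Ghouila-Houri's theorem [7], a digraph whose indegrees and outdegrees are all at least half its order is Hamiltonian. A Hamiltonian cycle here gives a path from the entry to the exit through the rest of the cluster. Doing this in every cluster produces the required tour, which proves (7).

We have $|Y_0|\le2|Z|$. If $z$ had $2|Z|+m$ negative arcs outside $Y_0$, adding them to $Y_0$ would give $g(Y)\le-m$, contrary to (7). So $z$ has $O(\beta M)$ negative arcs. Since $gz\le0$, it has $O(\beta M)$ nonzero arcs altogether. Apply (7) to the union of $Y_0$ and these arcs. Then $g(Y)=gz$, and we obtain $|s(z)|=1-gz\le p$.

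*Step 3. Conditional on any $z\in\Omega$, the expectation of $f(X)^2s(X)$ is nonnegative.*

This is immediate if $s(z)\ge0$, so let $s(z)<0$. Conditional on $z$, the remaining randomness of the frame is an independent uniform rotation of each cluster cycle. Each deleted arc is thus uniform on its cycle. Each inserted arc is uniform among the $M^2$ arcs from its tail cluster to its head cluster. It follows that:

- a deleted arc is nonzero with probability $O(\beta)$, by Step 2;
- an inserted arc is negative with probability at most $n/M^2$, by (6);
- an inserted arc representing a nonfree arc of $H$ fails to be positive with probability less than $\eta$.

The frame deletes and inserts $2mDJ=O(M^{1/3})$ arcs in all. The probability that any of these events occurs is $O(M^{1/3}\eta)=o(1)$. For large $M$, therefore, none occurs with probability at least $e^{-\theta}$. In that event, Steps 1 and 2 give

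$$g\Delta_\ell\ge Dp\ge D\,|s(z)|\quad\text{for all }\ell,$$

so (4) holds with $\varphi=f^2$. For all other frames, the left side of (4) is nonnegative by validity. Its conditional expectation is thus at least $|s(z)|f(z)^2$, which compensates for the contribution $s(z)f(z)^2$ of the cover itself. The normalizing constant is the same for all frames, so the assertion follows. Averaging over $z$ completes the proof. □

Condition (6) marks the limit of this argument. The clique liftings of Balas and Fischetti [1] can replicate a coefficient 2 quadratically many times, and Theorem 6.1 does not cover the resulting inequalities. We leave open whether they reduce the integrality ratio.
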